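\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{ass}{Assumption}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\Lone}{\norm{\mathbf{L}}_1}
\newcommand{\Sone}{\norm{\bm{\sigma}}_1}

\title{A One-Step Convergence Proof for\\ Sign-Based Momentum Methods}
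\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{jiang2025} proved that signSGD with momentum, using one sample per step, reaches an expected $l_1$ gradient norm of $\cO(T^{-1/4})$ under separable smoothness and separable noise. We give a simpler, self-contained proof. Adding the Huber loss of the momentum error to the objective produces a potential that satisfies a one-step descent inequality, and the theorem follows by telescoping. The error is never expanded over past iterations, and its second moment is never estimated. With the same algorithm, assumptions and parameters, our bound is no larger than theirs in any term. The same inequality also gives their $\cO(d^{1/2}T^{-1/4})$ rate under $l_2$-smoothness and their two $l_1$ rates for majority vote.
\end{abstract}

\section{Introduction}
Consider the problem
\begin{align}\label{eq:problem}
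\min_{\bx\in\R^d} f(\bx),
\end{align}
where $f$ is smooth, possibly non-convex, and accessible through unbiased gradient samples $\nabla f(\bx;\xi)$. After $T$ samples, stochastic gradient descent (SGD) finds a point with expected gradient norm $\cO(T^{-1/4})$~\citep{ghadimi2013}. The proof bounds the expected change of $f$ in one step and sums over the steps.

Sign-based methods retain one bit per coordinate of the search direction. The momentum version, Signum~\citep{bernstein2018}, starts from $\bv_1=\nabla f(\bx_1;\xi_1)$ and iterates
\begin{align}\label{eq:signum}
\bx_{t+1}=\bx_t-\eta\sign(\bv_t),\qquad
\bv_{t+1}=(1-\beta)\bv_t+\beta\nabla f(\bx_{t+1};\xi_{t+1}).
\end{align}
It returns $\bx_\tau$ for an independent index $\tau$, uniform on $\{1,\dots,T\}$. The main theorem of \citet[Theorem~3.1]{jiang2025} states that this method attains $\E\norm{\nabla f(\bx_\tau)}_1=\cO(T^{-1/4})$ under coordinate-wise bounds on the curvature and the variance.

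The work in proving it is to control the momentum error $\be_t=\bv_t-\nabla f(\bx_t)$, which has two sources. The movement of the gradient is naturally bounded in the $l_1$-norm, whereas the sampling noise cancels in mean square. The proofs we know either separate the two sources by solving the recursion for $\be_t$, or move both into a common Euclidean norm and convert back at the end.

We observe that neither detour is needed. The Huber loss $H$ is Lipschitz in the $l_1$-norm, which handles the movement, and it is smooth, which handles the noise. Our contributions are the following.
\begin{itemize}
\item We prove the theorem in the same way as the guarantee for SGD, by telescoping a one-step inequality for $f(\bx_t)+(2\eta/\beta)H(\be_t)$. The proof, in Appendix~\ref{app:main}, quotes no lemma.
\item We deduce three more results of \citet[Theorems~3.2, 4.2 and~4.3]{jiang2025} from the same argument, without any further estimate of the momentum error.
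\end{itemize}
The algorithms and the rates are known. Our contribution is the proof.

\section{Related Work}
We first recall how the momentum error has been analyzed, and then the ideas that we borrow.

\subsection{Analyses of Sign-Based Momentum Methods}
The early guarantees for sign methods rely on large batches~\citep{bernstein2018} or on symmetric unimodal noise~\citep{bernstein2019}. For normalized SGD, \citet{cutkosky2020} showed that momentum can replace large batches. They unroll the error into an initial term, a sum of noise terms and a sum of gradient differences. \citet{sun2023} obtained a constant-batch guarantee for Signum under $l_2$-smoothness. \citet{jiang2025} improved its dependence on $d$, and treated separable smoothness by unrolling. Bounding the unrolled noise sum remains the method in recent analyses of related algorithms~\citep{bolatov2026,tao2026}.

A second route is a recursion for the mean squared error. \citet{kovalev2025} carry it out in a weighted Euclidean norm, for a family of methods and assumptions that includes the present setting. Section~\ref{sec:compare} compares both routes with ours.

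\subsection{Potential Functions and Smoothed Norms}
Adding a function of the momentum error to the objective is an established technique. The closest instance we know is due to \citet{he2025}, who add a power of the Euclidean error to analyze normalized methods. Smoothing a norm to obtain a Lyapunov function is also known: \citet{chen2020} use a Moreau envelope of a squared norm in stochastic approximation. Our $H$ is the loss of \citet{huber1964}, which is the smoothing of the unsquared $l_1$-norm in the sense of \citet{nesterov2005}. We have not seen it applied to the momentum error.

The two deterministic steps of our proof are not new. The descent inequality is the usual one for normalized updates~\citep{cutkosky2020,jiang2025}. The bound on the movement of the gradient is the midpoint argument of \citet[Theorem~4.1]{berger2020}, applied to a cube.

\section{SignSGD with Momentum}
This section gives the assumptions, the guarantees and the idea of the proof.

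\subsection{Assumptions}
Throughout, the samples are independent and $\E_\xi\nabla f(\bx;\xi)=\nabla f(\bx)$. Any convention $\sign(0)\in[-1,1]$ is allowed. The assumptions are those of \citet{jiang2025}.

\begin{ass}\label{ass:below}
The infimum $f_*$ of $f$ is finite, and $f(\bx_1)-f_*\le\Delta_f$.
\end{ass}
\begin{ass}[Separable smoothness]\label{ass:smooth}
There is $\mathbf{L}\in[0,\infty)^d$ such that, for all $\bx,\by$,
\[
|f(\by)-f(\bx)-\inner{\nabla f(\bx)}{\by-\bx}|\le\frac12\sum_{i=1}^d L_i(y_i-x_i)^2 .
\]
\end{ass}
\begin{ass}[Separable noise]\label{ass:noise}
There is $\bm\sigma\in[0,\infty)^d$ such that $\E_\xi\big([\nabla f(\bx;\xi)-\nabla f(\bx)]_i^2\big)\le\sigma_i^2$ for all $\bx$ and $i$.
\end{ass}
The last two have Euclidean counterparts.
\begin{ass}[$l_2$-smoothness]\label{ass:smooth2}
$\norm{\nabla f(\bx)-\nabla f(\by)}_2\le L\norm{\bx-\by}_2$ for all $\bx,\by$.
\end{ass}
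\begin{ass}[Bounded variance]\label{ass:noise2}
$\E_\xi\norm{\nabla f(\bx;\xi)-\nabla f(\bx)}_2^2\le\sigma^2$ for all $\bx$.
\end{ass}

\subsection{The Guarantees}
We state the main theorem in an explicit form that holds for all parameters.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:below}, \ref{ass:smooth} and~\ref{ass:noise} hold. For every $T\ge1$, $\eta>0$ and $\beta\in(0,1]$, the method~\eqref{eq:signum} satisfies
\begin{align}\label{eq:main}
\E\norm{\nabla f(\bx_\tau)}_1\le\frac{\Delta_f}{\eta T}+\frac{2\eta\Lone}{\beta}+2\Sone\Big(\sqrt\beta+\frac1{\beta T}\Big).
\end{align}
In particular, $\beta=\Theta(T^{-1/2})$ and $\eta=\Theta(T^{-3/4})$ give $\E\norm{\nabla f(\bx_\tau)}_1=\cO(T^{-1/4})$.
\end{theorem}

\noindent\textbf{Remark:} \citet[Appendix~A]{jiang2025} take $\beta=T^{-1/2}$ and $\eta=\sqrt{\Delta_f/\Lone}\,T^{-3/4}$. For these values, \eqref{eq:main} reads
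\[
\E\norm{\nabla f(\bx_\tau)}_1\le 3T^{-1/4}\sqrt{\Lone\Delta_f}+2\Sone\big(T^{-1/4}+T^{-1/2}\big).
\]
Their final bound has the same noise term, and $5T^{-1/4}+\frac12T^{-3/4}$ in place of $3T^{-1/4}$. For arbitrary $\eta$ and $\beta$, their intermediate bound and~\eqref{eq:main} agree up to absolute constant factors.

\medskip
The Euclidean guarantee follows by substituting constants into the same proof.

\begin{theorem}\label{thm:l2}
Let Assumptions~\ref{ass:below}, \ref{ass:smooth2} and~\ref{ass:noise2} hold. With $\beta=T^{-1/2}$ and $\eta=d^{-1/2}T^{-3/4}$, the method~\eqref{eq:signum} satisfies
\[
\E\norm{\nabla f(\bx_\tau)}_1\le(\Delta_f+2L+4\sigma)\,\frac{d^{1/2}}{T^{1/4}}.
\]
\end{theorem}

\noindent\textbf{Source of the simplification:} A sign step loses at most $2\eta\norm{\be_t}_1$ because of the momentum error, and momentum shrinks that error by a fraction $\beta$. This suggests the potential $f(\bx_t)+(2\eta/\beta)\norm{\be_t}_1$. It fails because the absolute value has a corner: at zero, a single sample can raise the $i$-th term of the norm by $\beta\sigma_i$ in expectation, which leaves a non-vanishing term in the bound.

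We therefore round the corner over a width $a_i$. The noise then costs $\beta^2\sigma_i^2/(2a_i)$ per step, and the rounding costs $\beta a_i/2$. These balance at $a_i=\sqrt\beta\,\sigma_i$. The rounded norm $H$ is $1$-Lipschitz in $l_1$ whatever the widths are, so the widths need not be adapted to the curvature. Three lines then give
\[
\E H(\be_{t+1})\le\E H(\be_t)-\beta\,\E\norm{\be_t}_1+(1-\beta)\eta\Lone+\beta^{3/2}\Sone ,
\]
and the negative term pays exactly for the loss in the sign step.

\subsection{Comparison with the Known Proofs}\label{sec:compare}
Each of the proofs below uses a descent inequality and a bound on the movement of the gradient. They differ in the remaining step, the control of $\be_t$.
\begin{itemize}
\item \emph{Unrolling}~\citep[Appendix~A]{jiang2025}. The recursion is solved, and the solution is split into two sums over the past. The noise sum is bounded by Jensen's inequality, a weighted Cauchy--Schwarz inequality and the orthogonality of noise at different times. The other sum is bounded by the triangle inequality. Three geometric series are evaluated along the way.
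\item \emph{Weighted second moments}~\citep[Lemmas~2, 6--8 and Corollary~1]{kovalev2025}. Even when specialized to Signum, this route builds a Euclidean norm from a mixture of $\mathbf{L}$ and $\bm\sigma$. It compares that norm with the $l_1$-norm and with the norms of the two assumptions, derives a recursion for the squared error, and converts the outcome back to a first moment.
\item \emph{The present proof.} The single display~\eqref{eq:drift} replaces these operations. It involves one sample, and it is already in the norm and the moment that the descent inequality requires. The two inequalities are then added.
\end{itemize}

\section{Majority Vote with Momentum}
Our estimate of the momentum error uses the length of a step but not its direction. It therefore applies unchanged when the direction is chosen by a vote.

\subsection{Setting and Assumptions}
Let $f=\frac1n\sum_{j=1}^nf_j$, where node $j$ draws unbiased samples of $\nabla f_j$ independently of the other nodes. The functions $f_j$ may differ.
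\begin{ass}\label{ass:nodes}
Each $f_j$ and its samples satisfy Assumptions~\ref{ass:smooth2} and~\ref{ass:noise2}. Moreover, $\norm{\nabla f_j(\bx;\xi)}_\infty\le G$ for all $\bx$ and $\xi$, where $G>0$.
\end{ass}

\subsection{The Method and Its Guarantee}
For $\norm{\bv}_\infty\le G$, let $Q_G(\bv)\in\{-1,1\}^d$ be a random vector with mean $\bv/G$, drawn independently at each use. Node $j$ forms its own momentum $\bv_t^j$ as in~\eqref{eq:signum}. This is a convex combination of samples, so $\norm{\bv_t^j}_\infty\le G$. The common iterate moves by
\begin{align}\label{eq:vote}
\bx_{t+1}=\bx_t-\eta\sign\Big(\sum_{j=1}^nQ_G(\bv_t^j)\Big).
\end{align}
This method comes from \citet{sun2023} and is called MVSM-v1 by \citet{jiang2025}.

\begin{theorem}\label{thm:vote}
Let Assumptions~\ref{ass:below} and~\ref{ass:nodes} hold. With $\beta=1/2$, the method~\eqref{eq:vote} satisfies
\[
\E\norm{\nabla f(\bx_\tau)}_1\le\frac{\Delta_f}{\eta T}+4\eta dL+\frac{6\sigma\sqrt d+2Gd}{\sqrt n}.
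\]
This is $\cO(d^{1/2}T^{-1/2}+dn^{-1/2})$ for $\eta=(dT)^{-1/2}$, and $\cO(n^{1/2}T^{-1}+dn^{-1/2})$ for $\eta=n^{-1/2}$.
\end{theorem}

\noindent\textbf{Remark:} These two rates are Theorems~4.2 and~4.3 of \citet{jiang2025}. Their Theorem~4.4 is an $l_2$ guarantee for a different method, in which the server also randomizes. Its proof does not involve the momentum error, and we do not revisit it.

\section{Conclusion}
Once the momentum error is measured by a Huber loss of width $\sqrt\beta\,\sigma_i$ in coordinate $i$, the $\cO(T^{-1/4})$ rate of Signum follows from one telescoping sum. The same potential covers separable smoothness, $l_2$-smoothness and majority vote.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let~\eqref{eq:signum} define $\bx_t$ and $\bv_t$ for all $t\ge1$, and write
\[
\be_t=\bv_t-\nabla f(\bx_t),\qquad
\bdelta_t=\nabla f(\bx_t)-\nabla f(\bx_{t+1}),\qquad
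\bzeta_t=\nabla f(\bx_t;\xi_t)-\nabla f(\bx_t).
\]
We may assume that every $\sigma_i>0$, since increasing $\sigma_i$ preserves Assumption~\ref{ass:noise} and~\eqref{eq:main} is continuous in $\bm\sigma$. Let $\E_t$ denote expectation given everything drawn before $\xi_t$. All we use about the noise is
\begin{align}\label{eq:noise}
\E_t\bzeta_t=0,\qquad \E_t\sum_i\zeta_{t,i}^2/\sigma_i\le\Sone .
\end{align}

\paragraph{Step 1: the objective.}
For any vectors $\bg$ and $\bw$,
\begin{align}\label{eq:sign}
\inner{\bg}{\sign(\bw)}\ge\norm{\bw}_1-\norm{\bw-\bg}_1\ge\norm{\bg}_1-2\norm{\bw-\bg}_1 .
\end{align}
With $\bg=\nabla f(\bx_t)$ and $\bw=\bv_t$, Assumption~\ref{ass:smooth} gives
\begin{align}\label{eq:descent}
f(\bx_{t+1})\le f(\bx_t)-\eta\norm{\nabla f(\bx_t)}_1+2\eta\norm{\be_t}_1+\tfrac12\eta^2\Lone .
\end{align}

\paragraph{Step 2: the gradient.}
Write $\bx_t=\bc+\br$ and $\bx_{t+1}=\bc-\br$, so that $\norm{\br}_\infty\le\eta/2$. Let $\ell$ be the first-order Taylor polynomial of $f$ at $\bx_t$ minus the one at $\bx_{t+1}$. It is affine with gradient $\bdelta_t$. Comparing both polynomials with $f$ by Assumption~\ref{ass:smooth}, we have for $\norm{\bu}_\infty\le\eta/2$
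\[
|\ell(\bc+\bu)|\le\tfrac12\sum_iL_i\big[(u_i-r_i)^2+(u_i+r_i)^2\big]=\sum_iL_i(u_i^2+r_i^2)\le\tfrac12\eta^2\Lone .
\]
The values of $\ell$ at $\bc\pm\frac\eta2\sign(\bdelta_t)$ differ by $\eta\norm{\bdelta_t}_1$. Hence $\norm{\bdelta_t}_1\le\eta\Lone$.

\paragraph{Step 3: the momentum error.}
Put $a_i=\sqrt\beta\,\sigma_i$ and
\[
H(\bu)=\sum_ih_i(u_i),\qquad
h_i(z)=\begin{cases}z^2/(2a_i),&|z|\le a_i,\\ |z|-a_i/2,&|z|>a_i.\end{cases}
\]
The derivative $h_i'(z)$ is $z/a_i$ clipped to $[-1,1]$. Thus $h_i$ is convex and $1$-Lipschitz, and $h_i(z+s)\le h_i(z)+h_i'(z)s+s^2/(2a_i)$. By~\eqref{eq:signum},
\[
\be_{t+1}=(1-\beta)(\be_t+\bdelta_t)+\beta\bzeta_{t+1},
\]
and the first summand is determined before $\xi_{t+1}$ is drawn. Therefore
\begin{equation}\label{eq:drift}
\begin{aligned}
\E_{t+1}H(\be_{t+1})
&\le H\big((1-\beta)(\be_t+\bdelta_t)\big)+\tfrac12\beta^{3/2}\Sone\\
&\le(1-\beta)\big(H(\be_t)+\norm{\bdelta_t}_1\big)+\tfrac12\beta^{3/2}\Sone\\
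&\le H(\be_t)-\beta\norm{\be_t}_1+(1-\beta)\eta\Lone+\beta^{3/2}\Sone .
\end{aligned}
\end{equation}
The first line uses the quadratic upper bound and~\eqref{eq:noise}. The second uses convexity with $H(0)=0$, then the Lipschitz property. The third uses $h_i(z)\ge|z|-a_i/2$ and Step~2.

\paragraph{Step 4: telescoping.}
Let $\Phi_t=f(\bx_t)-f_*+(2\eta/\beta)H(\be_t)\ge0$. Add $2\eta/\beta$ times~\eqref{eq:drift} to~\eqref{eq:descent}. The terms in $\norm{\be_t}_1$ cancel, and $\frac12+2(1-\beta)/\beta\le2/\beta$, so
\begin{align}\label{eq:potential}
\eta\,\E\norm{\nabla f(\bx_t)}_1\le\E\Phi_t-\E\Phi_{t+1}+\frac{2\eta^2\Lone}{\beta}+2\eta\sqrt\beta\,\Sone .
\end{align}
Since $\be_1=\bzeta_1$ and $h_i(z)\le|z|\le\frac12(\sigma_i+z^2/\sigma_i)$, condition~\eqref{eq:noise} gives $\E\Phi_1\le\Delta_f+2\eta\Sone/\beta$. Summing~\eqref{eq:potential} over $t=1,\dots,T$ and dividing by $\eta T$ proves~\eqref{eq:main}. \qed

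\section{Proof of Theorem~\ref{thm:l2}}\label{app:l2}
As before, we may assume $\sigma>0$. Integrating the gradient along a segment shows that Assumption~\ref{ass:smooth2} implies Assumption~\ref{ass:smooth} with $L_i=L$. Assumption~\ref{ass:noise2} implies~\eqref{eq:noise} with $\sigma_i=\sigma/\sqrt d$. Appendix~\ref{app:main} uses the noise only through~\eqref{eq:noise}, which is the diagonal case of the noise condition of \citet{kovalev2025}. Hence~\eqref{eq:main} holds with $\Lone=dL$ and $\Sone=\sigma\sqrt d$. For the stated parameters, its right side is
\[
\sqrt d\,\big[(\Delta_f+2L+2\sigma)T^{-1/4}+2\sigma T^{-1/2}\big],
\]
and $T^{-1/2}\le T^{-1/4}$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:vote}}\label{app:vote}
The average $\bv_t=\frac1n\sum_j\bv_t^j$ follows the momentum recursion in~\eqref{eq:signum}, driven by unbiased samples of $\nabla f$ with variance at most $\sigma^2/n$. As in Appendix~\ref{app:l2}, Assumption~\ref{ass:smooth} and~\eqref{eq:noise} hold with $\Lone=dL$ and $\Sone=\sigma\sqrt{d/n}$. Steps~2 and~3 apply unchanged, because $\norm{\bx_{t+1}-\bx_t}_\infty\le\eta$ and $\bx_{t+1}$ is determined before the next samples are drawn.

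The step~\eqref{eq:vote} is $-\eta\sign(\bw_t)$ with $\bw_t=\frac Gn\sum_jQ_G(\bv_t^j)$. Given the local momenta, each coordinate of $\bw_t-\bv_t$ is an average of $n$ independent centered variables of variance at most $G^2$. Thus $\E\norm{\bw_t-\bv_t}_1\le dG/\sqrt n$.

Using~\eqref{eq:sign} with $\bw=\bw_t$ adds at most $2\eta\norm{\bw_t-\bv_t}_1$ to the right side of~\eqref{eq:descent}. Step~4 then gives~\eqref{eq:main} with the extra term $2dG/\sqrt n$. For $\beta=1/2$ we have $2(\sqrt\beta+1/(\beta T))\le\sqrt2+4\le6$, which yields the stated bound. \qed

\end{document}
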